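\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\scC}{\mathscr{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\cY}{\check{Y}}
\newcommand{\cy}{\check{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\big\langle #1\big\rangle}

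\title{Error and Erasure Exponents for the Broadcast Channel with Degraded Message Sets: Leading-Order Optimality Near Capacity for Positive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decoding with an erasure option on the discrete memoryless broadcast channel with degraded message sets. We give a universal decoder whose four exponents at the main receiver are never smaller than those of Tan (2015). We then prove a converse that holds for all codes. Suppose that both marginal channels have positive entries. Fix a boundary point of the capacity region at which both rates are positive and their sum is below the capacity of the main receiver. For rates at distance of order $\delta$ from this point, we determine, to leading order as $\delta\to0$, the optimal trade-off among the total error exponents (of order $\delta^2$) and the undetected error exponents (of order $\delta$) of the two receivers. The answer is single-letter, and the universal decoder attains it. Earlier tightness results for this problem concern the random superposition ensemble only.
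\end{abstract}

\section{Introduction}\label{sec:intro}
A decoder that may erase can make undetected errors rarer at the price of a larger total error probability. Forney~\cite{Forney68} found the best such decoder for a given point-to-point code, together with lower bounds on its two exponents.

Much of the later work concerns random codes. Csisz\'ar and K\"orner~\cite[Thm.~10.11]{CK} and Moulin~\cite{Moulin09} designed decoders that do not use the channel law. Somekh-Baruch and Merhav~\cite{SM11} computed the exact ensemble exponents of Forney's rule, and Huleihel, Weinberger and Merhav~\cite{HWM16} showed that these are not universally attainable in general. Hayashi and Tan~\cite{HT15} obtained a trade-off at rates approaching capacity, which is ensemble-tight for additive channels.

Our subject is the broadcast channel with degraded message sets, or asymmetric broadcast channel (ABC). Terminal $\calY$ wants a private message $M_1$ and a common message $M_2$, and terminal $\calZ$ wants $M_2$. By K\"orner and Marton~\cite{KM77}, the capacity region is
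\begin{equation}
\scC=\bigcup_{P_{UX}}\big\{(R_1,R_2)\in\mathbb{R}_+^2: R_1\le I(X\wedge Y|U),\ R_2\le I(U\wedge Z),\ R_1+R_2\le I(X\wedge Y)\big\}.
\end{equation}
Exponents without erasures appear in \cite{KS80,KaM11,AM18,AWM19}. Tan~\cite{Tan15} introduced the erasure option and bounded the total and undetected error probabilities of both messages at $\calY$ under a universal decoder. Cao and Tan~\cite{CT20} then found the exact exponents of the random superposition ensemble under Forney's decoders. These are the two works closest to ours. Neither one limits what other codes can achieve.

We first strengthen the theorem of~\cite{Tan15} for all rates and decoder parameters (Theorem~\ref{thm:ach}). Our main result (Theorem~\ref{thm:main}) is that the new bounds give the optimal trade-off between the exponents of the two terminals, among \emph{all} codes, to leading order in the distance from the boundary of $\scC$. It assumes positive marginal channels and a boundary point with positive rates whose sum is below the capacity of $\calY$. It needs no ordering of the receivers and no uniqueness of the optimal $P_{UX}$. We describe the neighborhood of a boundary point in the manner of second-order analyses, such as those for Gaussian channels without erasures in~\cite{ST15,Tan26}.

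\section{Preliminaries and System Model}\label{sec:prelims}
Notation for types and information measures follows~\cite{CK}. Alphabets are finite, logarithms are natural, $P_\bx$ is the type of $\bx$, and $|a|^+:=\max\{a,0\}$. We write $R_{12}:=R_1+R_2$. The marginal channels are $W_\calY$ and $W_\calZ$, with capacities $C_\calY$ and $C_\calZ$. The ABC is called \emph{positive} if all their entries are at least some $w>0$.

An \emph{$(n,R_1,R_2)$-code} has message sets $\calM_j$ of sizes $\lceil e^{nR_j}\rceil$ and arbitrary codewords $\bx(m)\in\calX^n$, where $m=(m_1,m_2)\in\calM:=\calM_1\times\calM_2$. The pair $M=(M_1,M_2)$ is uniform and $X^n=\bx(M)$. For each message that it wants, a terminal outputs an estimate or an erasure symbol.

At $\calY$, the \emph{total error probability} $e_j$ is the probability that the output for message $j$ differs from $M_j$. The \emph{undetected error probability} $\hat e_j$ is the probability that this output is neither $M_j$ nor an erasure. We set
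\begin{equation}
e_\calY:=e_1+e_2,\qquad \hat e_\calY:=\hat e_1+\hat e_2 .
\end{equation}
The corresponding probabilities for $M_2$ at $\calZ$ are $e_\calZ$ and $\hat e_\calZ$. The \emph{exponent} of a probability $e$ is $\liminf_{n}\frac1n\log\frac1e$.

\section{Decoding Strategy}\label{sec:strategy}
The direct results use a superposition code of joint composition $P=P_{UX}$, with cloud centers $\bu(m_2)$ and satellites $\bx(m_1,m_2)$. For a channel $V:\calU\times\calX\to\calY$ define
\begin{equation}
G_1:=I_V(X\wedge Y|U)-R_1,\quad G_2:=I_V(U\wedge Y)-R_2,\quad G_{12}:=G_1+G_2,\quad G_0:=\max\{G_2,G_{12}\}.
\end{equation}
Fix $\Delta_{12},\Delta_2\ge0$ and $\lambda_{12},\lambda_2\ge1$, which are the parameters of~\cite{Tan15}, and put
\begin{equation}
F:=\frac{G_{12}-\Delta_{12}}{\lambda_{12}}-|G_2|^+,\qquad \tau(z):=\min\{\Delta_{12}+\lambda_{12}z,\ \Delta_2+\lambda_2z\}.
\end{equation}
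Given the output $\by$, let $G_j(m)$ and $F(m)$ be the values of these functions at the joint type of $(\bu(m_2),\bx(m),\by)$. Let
\begin{equation}
\bar G(m_2):=\max_{m_1}G_0(m_1,m_2),\qquad z(m_2):=\Big|\max_{m_2'\ne m_2}\bar G(m_2')\Big|^+ .
\end{equation}

Step 1: Output the common message $\hat m_2$ that satisfies
\begin{equation}
\bar G(\hat m_2)>\tau(z(\hat m_2)). \label{eq:step1}
\end{equation}
If there is none, erase both messages.

Step 2: Output the private message $\hat m_1$ that satisfies
\begin{equation}
F(\hat m_1,\hat m_2)>\max\Big\{z(\hat m_2),\ \max_{m_1'\ne\hat m_1}G_1(m_1',\hat m_2)\Big\}. \label{eq:step2}
\end{equation}
If there is none, erase the private message.

Each test has at most one solution, because $\tau(z)\ge z$ for $z\ge0$ and because $F>0$ implies $F\le G_1$. A pair that satisfies \eqref{eq:step2} also satisfies \eqref{eq:step1}. Terminal $\calZ$ runs Step 1 on its own output, with its own parameters.

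Unlike the rule in~\cite{Tan15}, this rule measures competitors inside and outside the cloud by different scores. The score $\bar G$ is the universal metric of Averbuch and Merhav~\cite{AM18}, and threshold functions such as $\tau$ come from~\cite{CK,Moulin09}.

\section{Main Results and Interpretation}\label{sec:main}
\subsection{Preliminary Definitions}
For a function $\psi$ of $V$, write
\begin{equation}
\br{\psi}:=\min_V\ \big\{D(V\|W_\calY|P)+\psi(V)\big\}.
\end{equation}

The remaining definitions are for a positive ABC. Vectors are indexed by $j\in\{1,2,12\}$. Given $P=P_{UX}$, define
\begin{equation}
\imath_1:=\log\frac{W_\calY(Y|X)}{(P_{X|U}W_\calY)(Y|U)},\quad
\imath_2:=\log\frac{(P_{X|U}W_\calZ)(Z|U)}{(P_XW_\calZ)(Z)},\quad
\imath_{12}:=\log\frac{W_\calY(Y|X)}{(P_XW_\calY)(Y)}.
\end{equation}
Let $I_j(P):=\EE[\imath_j]$ and $\sigma_j^2(P):=\EE[\mathrm{Var}(\imath_j|U,X)]$. Thus $\bI(P)=(I(X\wedge Y|U),I(U\wedge Z),I(X\wedge Y))$.

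Fix a boundary point $(R_1^*,R_2^*)$ of $\scC$ and put $\bR^*:=(R_1^*,R_2^*,R_{12}^*)$. Its \emph{optimal distributions} and \emph{multipliers} are
\begin{align}
\Pi&:=\{P:\ I_j(P)\ge R_j^*\text{ for all }j\},\\
\Lambda&:=\Big\{\alpha\in\mathbb{R}_+^3:\ \textstyle\sum_j\alpha_j=1,\ \ \alpha\cdot\bI(P)\le\alpha\cdot\bR^*\text{ for all }P\Big\}.
\end{align}

Let $\theta=(r_1,r_2,t_\calY,\hat t_\calY,t_\calZ,\hat t_\calZ)\in\mathbb{R}^2\times\mathbb{R}_+^4$ and $\delta>0$. We call $\theta$ \emph{$\delta$-achievable} if there is a sequence of $(n,R_1^*-\delta r_1,R_2^*-\delta r_2)$-codes such that $e_\calY\to0$, $e_\calZ\to0$, and the exponents of $e_\calY,\hat e_\calY,e_\calZ,\hat e_\calZ$ are at least
\begin{equation}
\tfrac12\delta^2t_\calY^2,\qquad \delta\hat t_\calY,\qquad \tfrac12\delta^2t_\calZ^2,\qquad \delta\hat t_\calZ,
\end{equation}
respectively. Put $r_{12}:=r_1+r_2$. Let $(t_j,\hat t_j):=(t_\calY,\hat t_\calY)$ for $j\in\{1,12\}$ and $(t_2,\hat t_2):=(t_\calZ,\hat t_\calZ)$. Finally, define
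\begin{equation}
d_j(P):=r_j-\hat t_j-t_j\sigma_j(P),\qquad \Gamma(\theta):=\max_{P\in\Pi}\ \min_{\alpha\in\Lambda}\ \alpha\cdot\bd(P).
\end{equation}

\subsection{Main Results}
\begin{theorem}\label{thm:ach}
Fix $P$, the rates and the decoder parameters. There is a sequence of $(n,R_1,R_2)$-codes, not depending on the channel, such that on every ABC the exponents of $e_1,\hat e_1,e_2,\hat e_2$ are at least
\begin{align}
E_1&:=\br{|F|^+},\\
\hat E_1&:=\Delta_{12}+\br{\min\big\{\lambda_{12}|G_0|^+,\ \lambda_{12}(|G_1|^++|G_2|^+)-G_2\big\}},\\
E_2&:=\br{\max\big\{0,\ (G_0-\Delta_{12})/\lambda_{12},\ (G_0-\Delta_2)/\lambda_2\big\}},\\
\hat E_2&:=\br{\tau(|G_0|^+)}.
\end{align}
Each is at least the corresponding exponent in \cite[Thm.~1]{Tan15}. The last two formulas, evaluated with $W_\calZ$ and the parameters of terminal $\calZ$, also bound the exponents of $e_\calZ$ and $\hat e_\calZ$ from below.
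\end{theorem}

\begin{theorem}\label{thm:main}
Let the ABC be positive, and let $(R_1^*,R_2^*)$ be a boundary point of $\scC$ with $R_1^*,R_2^*>0$ and $R_{12}^*<C_\calY$.
\begin{enumerate}
\item If $\Gamma(\theta)>0$, then for all small enough $\delta$, the tuple $\theta$ is $\delta$-achievable by the codes of Theorem~\ref{thm:ach}.
\item If $\Gamma(\theta)<0$, then for all small enough $\delta$, the tuple $\theta$ is not $\delta$-achievable by any codes and decoders.
\end{enumerate}
If, in addition, $I(U\wedge Y)>I(U\wedge Z)$ for every $P$ with $I(U\wedge Z)>0$, then both parts also hold with $(e_1,\hat e_1)$ in place of $(e_\calY,\hat e_\calY)$.
\end{theorem}

In a retransmission system the total error probabilities only need to vanish. For this case we also control the remainder, and the condition on the sum rate is not needed.

\begin{corollary}\label{cor:arq}
Let the ABC be positive, let $0<R_2^*<C_\calZ$, and suppose that $R_1^*:=\max\{R_1:(R_1,R_2^*)\in\scC\}$ exists and is positive. Let $\hat E^*(\delta)$ be the supremum of the exponent of $\hat e_\calY$ over all sequences of $(n,R_1^*-\delta,R_2^*)$-codes with $e_\calY\to0$ and $e_\calZ\to0$. Then, as $\delta\downarrow0$,
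\begin{equation}
\delta\le\hat E^*(\delta)\le\delta+O(\delta^2).
\end{equation}
\end{corollary}

\subsection{Interpretation and Comments}
First, Theorem~\ref{thm:main} says that a total exponent $E$ and an undetected exponent $\hat E$ cost $\hat E+\sigma_j\sqrt{2E}$ nats in each rate constraint of the terminal that asks for them. The costs of the two terminals add, with the weights $\alpha$. So no code can gain, to leading order, by letting the same redundancy detect errors at both terminals. It also follows that, in this regime, Forney's decoders~\cite{CT20} have no leading-order advantage over the rule of Section~\ref{sec:strategy}. That rule does not use the channel law, although the choice of $P$ does.

Second, the gain over \cite{Tan15} matters near the boundary. Take a positive ABC and a $P$ with $I(X\wedge Y|U)=R_1>0$ and $I(U\wedge Y)>R_2$. For small $g>0$, the channel $V=(1-g)W_\calY+gP_{X|U}W_\calY$ has divergence $O(g^2)$ and satisfies $G_1\le-gR_1$, $G_2>0$ and $G_{12}>0$. The exponent for $e_1$ in \cite{Tan15}, recalled in \eqref{eq:tan1} below, is therefore negative for all parameter values. It stays negative when $R_1$ is lowered slightly, whereas $E_1$ becomes positive for $\lambda_{12}=1$ and small $\Delta_{12}$.

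Third, the result is explicit for binary symmetric marginals with crossover probabilities $0<p<p'<\frac12$. Let $h_{\rm b}$ be the binary entropy, let $*$ be binary convolution, and put $\ell(a):=\log\frac{1-a}{a}$. For $0<\beta<\frac12$, the point $R_1^*=h_{\rm b}(\beta*p)-h_{\rm b}(p)$, $R_2^*=\log2-h_{\rm b}(\beta*p')$ meets all the assumptions. By the strict convexity in Mrs.\ Gerber's lemma~\cite{WZ73}, every $P\in\Pi$ has uniform $P_X$ and $P_{X|U}(1|u)\in\{\beta,1-\beta\}$. Hence $\Gamma(\theta)$ has the sign of
\begin{equation}
(r_1-\hat t_\calY-t_\calY\sigma_1)+\frac{(1-2p)\,\ell(\beta*p)}{(1-2p')\,\ell(\beta*p')}\,(r_2-\hat t_\calZ-t_\calZ\sigma_2),
\end{equation}
where $\sigma_1^2=p(1-p)\big[(1-\beta)(\ell(p)-\ell(\beta*p))^2+\beta(\ell(p)+\ell(\beta*p))^2\big]$ and $\sigma_2^2=p'(1-p')\ell(\beta*p')^2$.

Finally, we note the limits of Theorem~\ref{thm:main}. Positivity excludes cases such as erasure channels, where undetected errors can be avoided entirely. The condition $R_{12}^*<C_\calY$ cannot simply be dropped. Indeed, let $W_\calY=W_\calZ$, $r_{12}=1$, $t_\calY=t_\calZ=0$ and $\hat t_\calY=\hat t_\calZ=\frac34$. Then $(\frac12,\frac12,0)\in\Lambda$ gives $\Gamma<0$, yet Theorem~\ref{thm:ach} with constant $U$ achieves $\theta$. We do not determine the optimal exponents far from the boundary. Nor do we determine those of $M_2$ alone at $\calY$, which need not vanish on the boundary.

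\section{Proofs of the Main Results}\label{sec:prf}
Sections~\ref{sec:A} and~\ref{sec:B} contain the direct parts. Sections~\ref{sec:C}--\ref{sec:F} contain the converse, and Section~\ref{sec:G} proves the corollary.

From Section~\ref{sec:B} on, $\kappa$ denotes a positive constant that depends only on the channel, on $\bR^*$ and on an upper bound for $\|\theta\|$. The symbol $\eps$ denotes a function of $\delta$, independent of $n$ and of the code, that tends to $0$ with $\delta$. Both may change from line to line. The notation $o(\cdot)$ and the phrase ``with high probability'' (w.h.p.) refer to $n\to\infty$ with $\delta$ small and fixed.

\subsection{Exponents of the Universal Decoder}\label{sec:A}
Approximate $P$ by types with the same support. Draw the centers independently and uniformly from their type class, and draw the satellites independently and uniformly from the shell of their center. Suppose that $(1,1)$ is sent. Condition on $(\bu(1),\bx(1,1),\by)$, and let $V$ be the conditional type of $\by$.

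A sequence drawn uniformly from a (conditional) type class has (conditional) empirical mutual information at least $a$ with $\by$ with probability at most $e^{-na+o(n)}$ \cite[Ch.~2]{CK}. By the union bound, uniformly in $a$,
\begin{equation}
\Pr\Big\{\max_{m_2\ne1}\bar G(m_2)\ge a\Big\}+\Pr\Big\{\max_{m_1\ne1}G_1(m_1,1)\ge a\Big\}\le e^{-na+o(n)}. \label{eq:tail}
\end{equation}
Below, $F$ and $G_j$ without arguments are evaluated at $V$. Note that $\bar G(1)\ge G_0$.
\begin{itemize}
\item A total error for $M_1$ requires $(1,1)$ to violate \eqref{eq:step2}. If $F>0$, one of the two maxima in \eqref{eq:tail} is then at least $F$.
\item An undetected error for $M_1$ requires some $m\ne(1,1)$ to satisfy \eqref{eq:step2}. If $m_2\ne1$, then $F(m)>|G_0|^+$, so $\bar G(m_2)>\Delta_{12}+\lambda_{12}|G_0|^+$. If $m_2=1$, then $F(m)>|G_1|^+$ and $G_2(m)=G_2$, so $G_1(m)>\Delta_{12}+\lambda_{12}(|G_1|^++|G_2|^+)-G_2$.
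\item A total error for $M_2$ requires $G_0\le\tau(z(1))$. This means $z(1)\ge\max\{(G_0-\Delta_{12})/\lambda_{12},(G_0-\Delta_2)/\lambda_2\}$.
\item An undetected error for $M_2$ requires $\bar G(m_2)>\tau(|G_0|^+)$ for some $m_2\ne1$.
\end{itemize}
In each case \eqref{eq:tail} bounds the ensemble average of the error probability given $V$. The same argument applies at $\calZ$. For a fixed codebook, these conditional probabilities, averaged over the messages, do not depend on the channel, and there are polynomially many of them. By Markov's inequality, one codebook meets all the bounds up to a polynomial factor. The type $V$ occurs with probability at most $e^{-nD(V\|W_\calY|P)}$, and summing over $V$ gives the stated exponents.

We now compare with \cite[Thm.~1]{Tan15}. Put $E_0':=\Delta_{12}+\br{\lambda_{12}|G_{12}|^+}$. The four exponents of that theorem are at most
\begin{align}
E_1'&:=\br{|G_{12}-\Delta_{12}|^+/\lambda_{12}-|G_2|^+},\label{eq:tan1}\\
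\hat E_1'&:=\Delta_{12}+\br{\lambda_{12}|G_{12}|^+-|G_2|^+},\\
E_2'&:=\min\big\{E_0',\ \max\{E_1',\br{|G_2-\Delta_2|^+/\lambda_2}\}\big\},\\
\hat E_2'&:=\min\big\{E_0',\ \max\{E_1',\Delta_2+\br{\lambda_2|G_2|^+}\}\big\}.
\end{align}
(In the terms that involve only $G_2$, \cite{Tan15} uses the divergence between the channels from $U$ to $Y$, which is no larger than ours.) The inequalities $E_1\ge E_1'$, $\hat E_1\ge\hat E_1'$ and $E_2\ge E_2'$ follow by comparing the functions inside the brackets, using $G_0\ge G_2$, $G_0\ge G_{12}$ and $|G_1|^++|G_2|^+\ge|G_{12}|^+$. Lastly, $\hat E_2$ is the smaller of $\Delta_{12}+\br{\lambda_{12}|G_0|^+}$ and $\Delta_2+\br{\lambda_2|G_0|^+}$. The first is at least $E_0'$. The second is at least $E_1'$ and at least $\Delta_2+\br{\lambda_2|G_2|^+}$. Theorem~\ref{thm:ach} follows.

\subsection{Direct Part of Theorem~\ref{thm:main}}\label{sec:B}
We begin with three facts that the converse also uses.

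(F1) For fixed $P_X$, the quantities $I_1,I_2,\sigma_1^2,\sigma_2^2$ are averages over $u$ of continuous functions of $P_{X|U=u}$. By the support lemma~\cite[Lem.~15.4]{CK}, we may take $|\calU|\le|\calX|+3$ without changing them or $P_X$. Hence the set of all vectors $(I_j(P),\sigma_j(P))_j$ is compact.

(F2) If $\sigma_j(P)=0$, then by positivity $\imath_j$ does not depend on the output letter. As a log-ratio of two distributions it must then vanish, so $I_j(P)=0$. Hence $\sigma_j\ge1/\kappa$ on $\Pi$.

(F3) Mixing two distributions on disjoint alphabets $\calU$ gives at least the corresponding mixture of their vectors $\bI$. So the closed set $\mathscr{K}:=\{\mathbf{a}\in\mathbb{R}^3:\mathbf{a}\le\bI(P)\text{ for some }P\}$ is convex. The vector $\bR^*$ lies on its boundary, so $\Lambda$ is nonempty and compact. Testing $\alpha\in\Lambda$ with constant $U$ gives $(\alpha_1+\alpha_{12})C_\calY\le\alpha\cdot\bR^*$, that is,
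\[
(\alpha_2-\alpha_1)R_2^*\ge(\alpha_1+\alpha_{12})(C_\calY-R_{12}^*).
\]
The right side is positive unless $\alpha_2=1$. In either case $\alpha_2>\alpha_1$, and by compactness
\begin{equation}
\alpha_2-\alpha_1\ge1/\kappa\quad\text{for all }\alpha\in\Lambda. \label{eq:slack}
\end{equation}

Now let $P^*\in\Pi$ attain $\Gamma=\Gamma(\theta)>0$. The vector $(\Gamma-d_j(P^*))_j$ has nonpositive inner product with every $\alpha\in\Lambda$. It therefore lies in the closure of the cone generated by $\mathscr{K}-\bR^*$. So there are $k\ge0$ and $P'$ with $k(I_j(P')-R_j^*)\ge\Gamma/2-d_j(P^*)$ for all $j$. Let $P_\delta$ mix $P^*$ and $P'$ with weights $1-k\delta$ and $k\delta$. With $R_j=R_j^*-\delta r_j$, we have $\sigma_j(P_\delta)\to\sigma_j(P^*)$ and
\begin{equation}
I_j(P_\delta)-R_j-\delta\hat t_j\ge\delta b_j,\qquad b_j:=t_j\sigma_j(P^*)+\Gamma/2. \label{eq:gap}
\end{equation}

Apply Theorem~\ref{thm:ach} with $P_\delta$ and all $\lambda$'s equal to $1$. Take $\Delta_{12}=\Delta_2=\delta\hat t_\calY$ at $\calY$ and $\Delta_{12}=\Delta_2=\delta\hat t_\calZ$ at $\calZ$. The undetected exponents are then at least $\delta\hat t_\calY$ and $\delta\hat t_\calZ$. Since now $F=\min\{G_1,G_{12}\}-\Delta_{12}$, it remains to show that $\br{|G_j-\delta\hat t_j|^+}>\delta^2t_j^2/2$ for each $j$, where the channel is $W_\calZ$ for $j=2$.

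Data processing for the divergence gives $G_j\ge\EE_V[\imath_j]-R_j$. For $0\le\rho\le1$, we use $|a|^+\ge\rho a$, minimize over $V$, and expand in $\rho$. With \eqref{eq:gap}, this gives
\begin{align}
\br{|G_j-\delta\hat t_j|^+}&\ge-\EE\big[\log\EE[e^{-\rho\imath_j}|U,X]\big]-\rho(R_j+\delta\hat t_j)\nonumber\\
&\ge\rho\delta b_j-\tfrac12\rho^2\sigma_j^2(P_\delta)-\kappa\rho^3.
\end{align}
For $\rho=\delta b_j/\sigma_j^2(P^*)$, the last line is at least $(1-\eps)\delta^2b_j^2/(2\sigma_j^2(P^*))$. This exceeds $\delta^2t_j^2/2$ for small $\delta$.

\subsection{Converse: The Cost of the Undetected Error Exponent}\label{sec:C}
The following lemma shows that a likelihood margin $T$ acts like an extra rate $T$. Its proof resamples a small fraction of the outputs. Resampling from fixed distributions is the smoothing operation used in the converses of Liu, van Handel and Verd\'u~\cite{LHV20}. Here we invert it to estimate likelihoods without bias, and we let it depend on the past. That dependence is what will produce the auxiliary variable $U$.

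Let $W:\calX\to\calY$ have entries at least $w$. Under $\PP$, the message $M$ is uniform and $Y^n$ is the output of $W^n$ for the input $X^n=\bx(M)$. Let $K$ be a uniformly distributed function of $M$. Let $S$ be a function of $K$ whose values each have $N\ge e^{nR}$ preimages, where $R>0$. Write $k\sim K$ if $k\ne K$ and $S(k)=S(K)$, and define
\begin{equation}
L:=\log\frac{\PP(Y^n|K)}{\sum_{k\sim K}\PP(Y^n|k)}.
\end{equation}

\begin{lemma}\label{lem:res}
Fix $c>0$, $T\ge0$ and $0<\eta\le w/2$ with $h:=T/(R+T)\le\eta$. For each $n$, let $\tP$ be a law of $(M,Y^n)$ such that
\begin{itemize}
\item[(a)] $\tP(m)\le\PP(m)/c$ for all $m$;
\item[(b)] the law of $Y_i$ given $(M,Y^{i-1})$ is within $\eta$ of $W(\cdot|X_i)$ in every entry;
\item[(c)] $L\ge nT$ w.h.p.
\end{itemize}
Let $Q_i(\cdot|s,\cy^{i-1})$ be any distributions on $\calY$ with entries at least $w$. Generate $\cY_1,\dots,\cY_n$ in turn, with fresh randomness: $\cY_i=Y_i$ with probability $1-h$, and otherwise $\cY_i$ is drawn from $Q_i:=Q_i(\cdot|S,\cY^{i-1})$. Then, with $\gamma:=32|\calY|\eta^2/w$,
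\begin{equation}
\frac1n\sum_{i=1}^n\tE\log\frac{\PP(Y_i|K,Y^{i-1})}{Q_i(Y_i)}\ge R+T-5\gamma-o(1). \label{eq:res}
\end{equation}
\end{lemma}

\begin{proof}
Define $W_i^-(y|x):=(W(y|x)-hQ_i(y))/(1-h)$. This is a channel whose entries are at least $w/2$ and within $2\eta$ of those of $W$. Define a law $q$ of $(M,\cY^n)$, and a reference law $Q$, by
\[
q(m,\cy^n):=\PP(m)\prod_iW_i^-(\cy_i|x_i(m)),\qquad Q(\cy^n|s):=\prod_iQ_i(\cy_i|s,\cy^{i-1}),
\]
where $W_i^-$ is formed with $Q_i(\cdot|S(m),\cy^{i-1})$. For $k$ with $S(k)=S$, put
\[
\omega_k:=\frac{q(\cY^n|k)}{Q(\cY^n|S)},\qquad \Omega:=\prod_iQ_i(Y_i),\qquad \jmath:=\log\frac{\tP(Y^n|K)}{\Omega}.
\]
We show that the following three bounds hold w.h.p.\ under $\tP$:
\begin{align}
\log\textstyle\sum_{k\sim K}\omega_k&\le\jmath-nT+o(n),\label{eq:i}\\
\log\omega_K&\le(1-h)\jmath+o(n),\label{eq:ii}\\
\log\big(\omega_K+\textstyle\sum_{k\sim K}\omega_k\big)&\ge n(R-2\gamma).\label{eq:iii}
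\end{align}

\emph{Proof of \eqref{eq:i}.} For every letter $x$,
\[
\tE\Big[W_i^-(\cY_i|x)\frac{Q_i(Y_i)}{Q_i(\cY_i)}\,\Big|\,M,Y^n,\cY^{i-1}\Big]=(1-h)W_i^-(Y_i|x)+hQ_i(Y_i)=W(Y_i|x).
\]
The right side does not involve $\cY^{i-1}$. Apply this identity for $i=n,\dots,1$ to the letters of a codeword, and average over the messages with $K=k$. The result is $\tE[\Omega\,\omega_k|M,Y^n]=\PP(Y^n|k)$. By Markov's inequality, $\Omega\sum_{k\sim K}\omega_k\le ne^{-L}\PP(Y^n|K)$ w.h.p. By Markov's inequality again, $\PP(Y^n|K)\le n\tP(Y^n|K)$ w.h.p. Now use (c).

\emph{Proof of \eqref{eq:ii}.} Given $(K,Y^{i-1},\cY^{i-1})$, the letter $Y_i$ has law $\pi_i:=\tP(\cdot|K,Y^{i-1})$, and $\cY_i$ has law $\check\pi_i:=(1-h)\pi_i+hQ_i$. Both have entries at least $w/2$. The ratio $q(\cY^n|K)/\prod_i\check\pi_i(\cY_i)$ has mean one. Hence, w.h.p.,
\begin{align*}
\log\omega_K&\le\sum_i\log\frac{\check\pi_i(\cY_i)}{Q_i(\cY_i)}+\log n=\sum_iD(\check\pi_i\|Q_i)+o(n)\\
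&\le(1-h)\sum_iD(\pi_i\|Q_i)+o(n)=(1-h)\jmath+o(n).
\end{align*}
The equalities are the law of large numbers for bounded martingale differences, and the second inequality is convexity.

\emph{Proof of \eqref{eq:iii}.} The sum equals $Nq(\cY^n|S)/Q(\cY^n|S)$. The event $\mathcal{B}:=\{q(\cY^n|S)\le e^{-2n\gamma}Q(\cY^n|S)\}$ has $q(\mathcal{B})\le e^{-2n\gamma}$. The $\tP$-law of $\cY_i$ given $(M,\cY^{i-1})$ is within $2\eta$ of $W(\cdot|X_i)$, and hence within $4\eta$ of $W_i^-(\cdot|X_i)$. Its $\chi^2$-divergence from the latter is thus at most $\gamma$. By the Cauchy--Schwarz inequality and (a),
\[
\tP(\mathcal{B})^2\le q(\mathcal{B})\sum_{m,\cy^n}\frac{\tP(m,\cy^n)^2}{q(m,\cy^n)}\le\frac{e^{-2n\gamma}(1+\gamma)^n}{c}\to0 .
\]

The three bounds give $R-2\gamma\le\max\{\jmath/n-T,(1-h)\jmath/n\}+o(1)$ w.h.p. Since $R/(1-h)=R+T$ and $h\le\frac12$, either case yields $\jmath/n\ge R+T-4\gamma-o(1)$. As $\jmath/n$ is bounded, the same holds for its mean. Finally, $\tE\jmath$ exceeds $n$ times the left side of \eqref{eq:res} by
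\[
D(\tP_{Y^n|K}\|\PP_{Y^n|K}|\tP_K)\le D(\tP_{MY^n}\|\PP_{MY^n})\le\log(1/c)+n\gamma .\qedhere
\]
\end{proof}

\subsection{Converse: The Dispersions of an Arbitrary Code}\label{sec:D}
Fix a sequence of codes that shows $\theta$ to be $\delta$-achievable, and put $R_j=R_j^*-\delta r_j$. We use the setting of Lemma~\ref{lem:res} in three ways.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$j$&$W$&outputs, in order&$K$&$S$&$R$\\\hline
$1$&$W_\calY$&$Y_1,\dots,Y_n$&$M$&$M_2$&$R_1$\\
$12$&$W_\calY$&$Y_1,\dots,Y_n$&$M$&constant&$R_{12}$\\
$2$&$W_\calZ$&$Z_n,\dots,Z_1$&$M_2$&constant&$R_2$
\end{tabular}
\end{center}
Formulas for a general $j$ are written with $Y_i$ and $Y^{i-1}$. For $j=2$, time runs backwards and these stand for $Z_i$ and $Z_{i+1}^n$. Let $\calD_k$ be the set of outputs that the relevant terminal decodes to the value $k$ of $K$. Define
\begin{equation}
f_i(y):=\log\frac{\PP(Y_i=y|K,Y^{i-1})}{Q_i^\circ(y)},\qquad
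Q_i^\circ:=\begin{cases}\PP(Y_i=\cdot\,|M_2,Y^{i-1}),&j=1,\\ P_{\bx(M)}W,&j=2,12.\end{cases}
\end{equation}
Then $|f_i|\le\log(1/w)$. Let $\bar f_i$ and $\nu_i$ be the mean and variance of $f_i$ under $W(\cdot|X_i)$. They are functions of $(M,Y^{i-1})$. Put $\bar\nu_j:=\frac1n\sum_i\nu_i$.

For large $n$, at least half of the pairs $m$ satisfy $W^n(\calD_{K(m)}|\bx(m))\ge\frac12$ at both terminals. For such $m$, let $v_j(m)$ be the least integer multiple $v$ of $\delta$ with
\begin{equation}
W^n\big(\calD_{K(m)}\cap\{\bar\nu_j\le v\}\,\big|\,\bx(m)\big)\ge e^{-n\delta}. \label{eq:vdef}
\end{equation}
By the pigeonhole principle, there is a set $\calM'$ of such pairs on which each $v_j(m)$ equals a constant $v_j$ and all types $P_{\bx(m)}$ are within $\delta$ of one another. Its size is at least $c|\calM|$, where $c>0$ does not depend on $n$. We pass to a subsequence of $n$ along which the $v_j$ are constant. From now on, $P_X$ is the average of $P_{\bx(m)}$ over $\calM'$.

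We use the following standard construction twice. Given any joint law of $(M,Y^n,Z^n)$, let $J$ be an independent uniform time index and set
\begin{equation}
A:=(J,M_2,Y^{J-1}),\qquad B:=(J,M_2,Z_{J+1}^n),\qquad U:=(A,B),\qquad X:=X_J. \label{eq:aux}
\end{equation}
Let $P$ be the law of $(U,X)$. The Csisz\'ar sum identity~\cite[Sec.~2.3]{EK11} says that
\begin{equation}
s:=I(U\wedge Y_J|A)=I(U\wedge Z_J|B). \label{eq:csi}
\end{equation}

\begin{lemma}\label{lem:disp}
There is $P^*\in\Pi$ with $\sigma_j^2(P^*)\le v_j+\eps$ for all three $j$.
\end{lemma}

\begin{proof}
We condition on correct decoding, as in the strong converses of Tyagi and Watanabe~\cite{TW20}. Under $\bP$, let $M$ be uniform on $\calM'$. Given $M$, let $Y^n$ and $Z^n$ be independent, with their channel laws conditioned on the events in \eqref{eq:vdef} for $(j,v)=(1,v_1)$ and $(2,v_2)$, respectively. Then $\bar\nu_j\le v_j$ surely for all three $j$, since $\bar\nu_{12}$ depends only on $M$. Apply \eqref{eq:aux} to $\bP$, with $n$ large.

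Write $\approx$ between two distributions if their mean $\ell_1$-distance is at most $\eps$. We have $D(\bP_{MY^n}\|\PP_{MY^n})\le n\delta+\log(1/c)$, and the same bound holds for the marginals of $(M_2,Y^n)$. The chain rule and Pinsker's inequality give
\begin{equation}
\bP(Y_J=\cdot\,|J,M,Y^{J-1})\approx W_\calY(\cdot|X),\qquad \bP_{Y_J|A}\approx\PP_{Y_J|A}. \label{eq:approx}
\end{equation}
Conditioning also on $Z^n$ does not change the first law. Averaging it gives $\bP_{Y_J|U}\approx P_{X|U}W_\calY$ and $\bP_{Y_J}\approx P_XW_\calY$. The same statements hold for $Z$, with time reversed and $B$ in place of $A$.

Under $\bP$, the output $Y^n$ determines $M$, and $Z^n$ determines $M_2$. The entropies $H(M_1|M_2)$, $H(M_2)$ and $H(M)$ are within $\log(1/c)$ of their maximal values. By \eqref{eq:csi} and the continuity of entropy,
\begin{align*}
R_1-o(1)&\le\tfrac1nI(M\wedge Y^n|M_2)=H(Y_J|A)-H(Y_J|J,M,Y^{J-1})\le I_1(P)+s+\eps,\\
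R_2-o(1)&\le\tfrac1nI(M_2\wedge Z^n)\le H(Z_J)-H(Z_J|B)\le I_2(P)-s+\eps,\\
R_{12}-o(1)&\le\tfrac1nI(M\wedge Y^n)\le H(Y_J)-H(Y_J|J,M,Y^{J-1})\le I_{12}(P)+\eps.
\end{align*}
Weighting these by any $\alpha\in\Lambda$ gives $(\alpha_2-\alpha_1)s\le\eps$. So $s\le\eps$ by \eqref{eq:slack}, and $I_j(P)\ge R_j^*-\eps$ for all $j$.

Since $s\le\eps$, Pinsker's inequality gives $\bP_{Y_J|A}\approx\bP_{Y_J|U}$ and $\bP_{Z_J|B}\approx\bP_{Z_J|U}$. Together with \eqref{eq:approx}, this shows that $\PP_{Y_J|A}\approx P_{X|U}W_\calY$ and $\PP_{Z_J|B}\approx P_{X|U}W_\calZ$. Also $P_{\bx(M)}W\approx P_XW$. All these distributions have entries at least $w$. So, for each $j$, the mean sup-norm distance between $f_J$ and $\imath_j$, as functions of the output letter, is at most $\eps$. It follows that $\sigma_j^2(P)\le\bar\EE[\bar\nu_j]+\eps\le v_j+\eps$. By the compactness in (F1), a distribution with $I_j(P)\ge R_j^*-\eps$ for all $j$ has its three dispersions within $\eps$ of those of some $P^*\in\Pi$.
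\end{proof}

\subsection{Converse: The Cost of the Total Error Exponent}\label{sec:E}
We next tilt the channel, as in sphere-packing and moderate deviations converses~\cite{Har68,AW14}. Our tilt is sequential, and it stops when its divergence budget is spent. Fix $j$ and put
\begin{equation}
E:=\tfrac12\delta^2t_j^2,\qquad v:=v_j-\delta,\qquad g:=(1-\sqrt\delta)\,\frac{\delta t_j}{\sqrt v},\qquad T:=|\delta\hat t_j-E-\delta^2|^+ .
\end{equation}
By Lemma~\ref{lem:disp} and (F2), $v\ge1/\kappa$, so $g\le\kappa\delta t_j$. Let $\chi_i$ be the indicator that the sum of the variances $\nu$ up to and including time $i$ is at most $nv$. Under $\tP=\tP_j$, let $M$ be uniform on $\calM'$ and let
\begin{equation}
\tP(Y_i=y|M,Y^{i-1}):=W(y|X_i)\big[1-g\chi_i(f_i(y)-\bar f_i)\big]. \label{eq:tilt}
\end{equation}

Call a sequence of events \emph{rare} if its $\PP$-probability tends to $0$ and is at most $e^{-nE+o(n)}$. We claim that rare events have vanishing $\tP$-probability. If $t_j=0$, this follows from $\tP\le\PP/c$. Otherwise, we use $(1+\xi)\log(1+\xi)\le\xi+\xi^2/2+|\xi|^3$ for $|\xi|\le\frac12$. It shows that the divergence of \eqref{eq:tilt} from $W(\cdot|X_i)$ is at most $\frac12g^2\chi_i\nu_i(1+\kappa\delta)$. On every path, these divergences sum to at most
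\[
\tfrac12ng^2v(1+\kappa\delta)\le n(1-\sqrt\delta)E
\]
for small $\delta$. By the martingale law of large numbers, $\log(\tP/\PP)\le n(1-\sqrt\delta)E+o(n)$ w.h.p.\ under $\tP$. The claim follows.

The following three events are rare.
\begin{itemize}
\item The event $\{Y^n\notin\calD_K\}$ is rare by the assumption on the total error.
\item The event $\{Y^n\in\calD_K,\ L<nT\}$ has probability at most $e^{nT}\,\PP\{Y^n\in\bigcup_{k\sim K}\calD_k\}$, by the definition of $L$ and the uniformity of $K$. If $T>0$, this is at most $e^{-n(E+\delta^2)+o(n)}$, by the assumption on the undetected error. If $T=0$, it is at most $\PP\{Y^n\notin\calD_K\}$.
\item The event $\{M\in\calM',\ Y^n\in\calD_K,\ \bar\nu_j\le v\}$ has probability below $e^{-n\delta}$, by the minimality of $v_j$. Here $\delta\ge E$ for small $\delta$.
\end{itemize}
Hence $L\ge nT$ and $\bar\nu_j>v$ w.h.p.\ under $\tP$. The second fact implies $\sum_i\chi_i\nu_i\ge nv-\kappa$ w.h.p. By Lemma~\ref{lem:disp},
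\begin{equation}
\frac gn\sum_i\tE[\chi_i\nu_i]\ge\delta t_j(\sigma_j(P^*)-\eps)-o(1). \label{eq:loss}
\end{equation}
The first fact lets us apply Lemma~\ref{lem:res} with $\eta=\kappa\delta$. We choose
\begin{equation}
Q_i:=\begin{cases}\tP(X_i=\cdot\,|M_2,\cY^{i-1})\,W_\calY,&j=1,\\ P_XW,&j=2,12.\end{cases} \label{eq:Q}
\end{equation}
For $j=1$ this is a valid recursion, because the law of $(M,\cY^{i-1})$ involves only $Q_1,\dots,Q_{i-1}$. On conditioning events of probability zero, we take any row of $W_\calY$.

We need $Q_i$ to be close to the distribution $Q_i^\circ$ that was used in the tilt:
\begin{equation}
\frac1n\sum_i\tE\|Q_i-Q_i^\circ\|_1\le\eps+o(1). \label{eq:close}
\end{equation}
For $j=2,12$ this holds by the choice of $\calM'$. For $j=1$, let $\mu_i:=\tP(Y_i=\cdot\,|M_2,Y^{i-1})$. This is also the law of $Y_i$ given $(M_2,Y^{i-1},\cY^{i-1})$. The chain rule gives $\sum_i\tE D(\mu_i\|Q_i^\circ)\le nE+\log(1/c)$. Next, $\cY_i\ne Y_i$ with probability at most $h\le\kappa\delta$, and $Q_i$ is within $\kappa\delta$ of the law of $\cY_i$ given $(M_2,\cY^{i-1})$. Therefore
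\begin{align*}
\sum_i\tE D(\mu_i\|Q_i)&=\sum_i\tE\log\frac1{Q_i(Y_i)}-H(Y^n|M_2)\\
&\le H(\cY^n|M_2)-H(Y^n|M_2)+\kappa\delta n\le H(\cY^n|Y^n)+\kappa\delta n\le n\eps,
\end{align*}
where the last step is Fano's inequality for each letter. Pinsker's inequality now gives \eqref{eq:close}.

Let $\phi_i:=f_i+\log(Q_i^\circ/Q_i)$, so that $\phi_i(Y_i)$ is the log-ratio in \eqref{eq:res}. Define its average under the \emph{true} channel,
\begin{equation}
\Phi_j:=\frac1n\sum_i\tE\sum_yW(y|X_i)\phi_i(y).
\end{equation}
By \eqref{eq:tilt},
\[
\tE[\phi_i(Y_i)|M,Y^{i-1},\cY^{i-1}]=\sum_yW(y|X_i)\phi_i(y)-g\chi_i\,\mathrm{Cov}_{W(\cdot|X_i)}(\phi_i,f_i).
\]
The covariance is at least $\nu_i-\kappa\|Q_i-Q_i^\circ\|_1$. Combining \eqref{eq:res}, \eqref{eq:loss} and \eqref{eq:close} with $T\ge\delta\hat t_j-\kappa\delta^2$, we obtain
\begin{equation}
\Phi_j\ge R_j^*-\delta d_j(P^*)-\kappa\delta^2-\delta t_j\eps-o(1). \label{eq:lower}
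\end{equation}

\subsection{Converse: Combining the Two Terminals}\label{sec:F}
Let $M$ be uniform on $\calM'$. Given $M$, draw $\cY^n$ from the construction for $j=1$, and independently draw $Z^n$ from $\tP_2$. Apply \eqref{eq:aux} and \eqref{eq:csi} to $(M,\cY^n,Z^n)$. This defines new $A,B,U,P$ and $s$, with the same $P_X$. Put
\begin{equation}
s_1:=\EE\, D(P_{X|U}W_\calY\|P_{X|A}W_\calY),\qquad s_2:=\EE\, D(P_{X|U}W_\calZ\|P_{X|B}W_\calZ).
\end{equation}
By \eqref{eq:Q} and the chain rule,
\begin{align}
\Phi_1&=\EE\,D(W_\calY(\cdot|X)\|P_{X|A}W_\calY)=I_1(P)+s_1,\label{eq:phi1}\\
\Phi_{12}&=I_{12}(P),\\
\Phi_2&\le\EE\,D(P_{X|B}W_\calZ\|P_XW_\calZ)=I_2(P)-s_2.\label{eq:phi2}
\end{align}
For the inequality, note that the numerator in $\phi_J$ is a distribution determined by $B$. Replacing it by $P_{X|B}W_\calZ$ can only increase $\Phi_2$.

We now compare $s_1$ and $s_2$ with $s$. Let $a,b,a',b'$ be distributions with entries at least $w/2$, and suppose that $\|a-a'\|_1$ and $\|b-b'\|_1$ are at most $\kappa\delta$. Then
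\begin{equation}
|D(a\|b)-D(a'\|b')|\le\kappa\delta\|a'-b'\|_1+\kappa\delta^2. \label{eq:pert}
\end{equation}
Indeed, write $D(a\|b)=\sum_y[a_y\log(a_y/b_y)-a_y+b_y]$. Its partial derivatives $\log(a_y/b_y)$ and $1-a_y/b_y$ are at most $\kappa|a_y-b_y|$ in absolute value. The mean value theorem gives \eqref{eq:pert}.

The law of $\cY_i$ given $(M,\cY^{i-1},Z^n)$ is always within $\kappa\delta$ of $W_\calY(\cdot|X_i)$. So the laws of $\cY_J$ given $U$ and given $A$ are within $\kappa\delta$ of $P_{X|U}W_\calY$ and $P_{X|A}W_\calY$, respectively. The mean divergence between these two laws of $\cY_J$ is $s$. The same holds for $Z_J$, with $B$ and $W_\calZ$. By \eqref{eq:pert} and the inequalities of Pinsker and Jensen,
\begin{equation}
|s_1-s|+|s_2-s|\le\kappa\delta\sqrt s+\kappa\delta^2 .
\end{equation}
For every $\alpha\in\Lambda$, \eqref{eq:phi1}--\eqref{eq:phi2} therefore give
\begin{equation}
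\sum_j\alpha_j\Phi_j\le\alpha\cdot\bR^*-(\alpha_2-\alpha_1)s+\kappa\delta\sqrt s+\kappa\delta^2\le\alpha\cdot\bR^*+\kappa\delta^2 .
\end{equation}
The last step maximizes over $s\ge0$ and uses \eqref{eq:slack}. Compare this with \eqref{eq:lower} and let $n\to\infty$. Since $P^*$ does not depend on $\alpha$, we have shown that
\begin{equation}
\theta\text{ is $\delta$-achievable}\quad\Longrightarrow\quad\Gamma(\theta)\ge-\kappa\delta-(t_\calY+t_\calZ)\eps. \label{eq:final}
\end{equation}
This proves the second part of Theorem~\ref{thm:main}.

Now assume the additional hypothesis in the last sentence of the theorem. The direct part carries over, since $e_1\le e_\calY$ and $\hat e_1\le\hat e_\calY$. Every $P\in\Pi$ has $I_{12}(P)=I_1(P)+I(U\wedge Y)>R_{12}^*$. So $\alpha_{12}=0$ on $\Lambda$, and the case $j=12$ can be omitted from the converse. For $j=1$, let $\calD_m$ be the set on which the output for the private message is $m_1$. These sets are disjoint for fixed $m_2$, which is all that the argument for $j=1$ uses. In Lemma~\ref{lem:disp}, the bound on $I_{12}(P)$ follows from $I_{12}\ge I_1+I_2$. The proof then involves only $e_1$ and $\hat e_1$ at terminal $\calY$.

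\subsection{Proof of Corollary~\ref{cor:arq}}\label{sec:G}
Let $0<\zeta<\delta$. Mix some $P\in\Pi$ with a small weight of the distribution in which $U=X$ achieves $C_\calZ$. The mixture has $I_1>R_1^*-\zeta$, $I_{12}>R_{12}^*-\zeta$ and $I_2>R_2^*$. Apply Theorem~\ref{thm:ach} with all $\lambda$'s equal to $1$, with $\Delta_{12}=\Delta_2=\delta-\zeta$ at $\calY$, and with $\Delta_{12}=\Delta_2=0$ at $\calZ$. All total exponents are positive, and the exponent of $\hat e_\calY$ is at least $\delta-\zeta$. Hence $\hat E^*(\delta)\ge\delta$.

For the upper bound, suppose that $\theta=(1,0,0,\hat t,0,0)$ is $\delta$-achievable with $1\le\hat t\le2$. We show that $\hat t\le1+\kappa\delta$. For small $\delta$ this also excludes $\hat t>2$, because $\hat t=2$ would then be achievable.

Suppose that $R_{12}^*<C_\calY$, and fix $\alpha\in\Lambda$. Since $R_2^*<C_\calZ$, we have $\alpha_1+\alpha_{12}>0$. Moreover $\Gamma(\theta)\le-(\alpha_1+\alpha_{12})(\hat t-1)$, so \eqref{eq:final} gives the claim.

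Suppose that $R_{12}^*=C_\calY$. Apply Lemma~\ref{lem:res} with $K=M$, constant $S$, $\tP=\PP$, $T=\delta\hat t-\delta^2$, and $Q_i$ equal to the capacity-achieving output distribution of $W_\calY$. Condition (c) follows from the first two rare events in Section~\ref{sec:E}. The left side of \eqref{eq:res} is at most $C_\calY$. So $C_\calY\ge C_\calY-\delta+\delta\hat t-\kappa\delta^2$, which is the claim.

\begin{thebibliography}{99}
\bibitem{Forney68} G.~D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2, 1968.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\bibitem{Moulin09} P.~Moulin, ``A Neyman--Pearson approach to universal erasure and list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~10, 2009.
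\bibitem{SM11} A.~Somekh-Baruch and N.~Merhav, ``Exact random coding exponents for erasure decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.
\bibitem{HWM16} W.~Huleihel, N.~Weinberger, and N.~Merhav, ``Erasure/list random coding error exponents are not universally achievable,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.
\bibitem{HT15} M.~Hayashi and V.~Y.~F. Tan, ``Asymmetric evaluations of erasure and undetected error probabilities,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, 2015.
\bibitem{KM77} J.~K\"orner and K.~Marton, ``General broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~1, 1977.
\bibitem{KS80} J.~K\"orner and A.~Sgarro, ``Universally attainable error exponents for broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~6, 1980.
\bibitem{KaM11} Y.~Kaspi and N.~Merhav, ``Error exponents for broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, 2011.
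\bibitem{AM18} R.~Averbuch and N.~Merhav, ``Exact random coding exponents and universal decoders for the asymmetric broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~7, 2018.
\bibitem{AWM19} R.~Averbuch, N.~Weinberger, and N.~Merhav, ``Expurgated bounds for the asymmetric broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019.
\bibitem{Tan15} V.~Y.~F. Tan, ``Error and erasure exponents for the broadcast channel with degraded message sets,'' arXiv:1501.06781, 2015.
\bibitem{CT20} D.~Cao and V.~Y.~F. Tan, ``Exact error and erasure exponents for the asymmetric broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020; arXiv:1801.05112.
\bibitem{ST15} J.~Scarlett and V.~Y.~F. Tan, ``Second-order asymptotics for the Gaussian MAC with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, 2015.
\bibitem{Tan26} V.~Y.~F. Tan, ``Second-order asymptotics for the scalar Gaussian broadcast channel,'' arXiv:2611.01583, 2026.
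\bibitem{WZ73} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, 1973.
\bibitem{LHV20} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol.~2, no.~2, 2020.
\bibitem{EK11} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{TW20} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.
\bibitem{Har68} E.~A. Haroutunian, ``Bounds for the exponent of the probability of error for a semicontinuous memoryless channel,'' \emph{Probl. Peredachi Inf.}, vol.~4, no.~4, 1968.
\bibitem{AW14} Y.~Altu\u{g} and A.~B. Wagner, ``Moderate deviations in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.
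\end{thebibliography}
\end{document}
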